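\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{A Factorial Barrier for Composable Coresets\\ of Strongly Rayleigh Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be a strongly Rayleigh distribution on sets of size $\ell$. We study \emph{composable coresets} for choosing $k\ge \ell$ elements, under a \emph{partition constraint}, so that the total weight of their $\ell$-subsets is maximized. Determinant maximization is a special case. Mahabadi and Vuong gave coresets of size $k\ell$ and approximation factor $\ell^{2\ell}$. We ask how far this factor can be lowered if the coreset may be much larger.

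We show that no size bound independent of the ground set allows a worst-case factor below $\ell!$. The constant is sharp for large quotas: if all quotas are at least $\ell/\eps$, with $\eps\le 1/2$, then coresets of size $O_\eps(k\ell)$ achieve $(1+O(\eps))^\ell\,\ell!$. For arbitrary quotas they achieve $(1+\eps)^\ell\ell^\ell$. The barrier does not come from determinants. For determinant maximization with $k\le d$, a size independent of the dimension $d$ suffices for factor $(2+\eps)^k$, and the base $2$ is optimal when $d$ is unbounded.

We also consider deterministic algorithms that evaluate $\nu$ only on their own data, as the peeling algorithm of Mahabadi and Vuong does. For $k=\ell$, a cardinality constraint, and data sets that each contain a set of positive weight, their optimal factor at size $t\ge k$ is exactly $(kt/(t-k+1))^k$.
\end{abstract}

\section{Introduction}

Determinant maximization asks for $k$ out of $n$ given vectors that are as spread out as possible, and is a standard model for selecting a diverse summary of a data set. Many algorithms for it use only one property of the determinant, namely that its generating polynomial is stable. They therefore apply to the following wider class of objectives.

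\begin{definition}[Strongly Rayleigh objective]\label{def:objective}
A function $\nu:\binom{[n]}{\ell}\to\R_{\ge0}$ is \emph{strongly Rayleigh} if its generating polynomial $g(x)=\sum_W\nu(W)\prod_{e\in W}x_e$ is nonzero whenever all $x_e$ have positive imaginary part. The associated objective is
\[\mu(S)=\sum_{W\in\binom{S}{\ell}}\nu(W).\]
\end{definition}

Given $v_1,\dots,v_n\in\R^d$, take $\ell=\min\{k,d\}$ and let $\nu(W)$ be the Gram determinant of $(v_e)_{e\in W}$. Maximizing $\mu$ over sets of size $k$ is then volume maximization if $k\le d$, and $D$-optimal design if $k\ge d$.

\medskip\noindent\textbf{Partition constraints.}
The ground set is divided into parts $P_1,\dots,P_s$ with quotas $k_1,\dots,k_s\ge1$, and a solution takes $k_i$ elements of $P_i$. We write $k=\sum_ik_i$ and always assume $k\ge\ell$. The case $s=1$ is the cardinality constraint. For offline algorithms under partition constraints, see \citet{NS16} and the recent work of \citet{SV26} and \citet{BX26}.

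\medskip\noindent\textbf{Composable coresets.}
Suppose that the input is spread over several data sets, each of which is replaced by a small subset without knowledge of the others. The subsets form an $\alpha$-composable coreset if their union always retains a $1/\alpha$ fraction of the optimum \citep{IMMM14}. The two parameters of interest are $\alpha$ and the size of each subset, which should not depend on $n$.

\medskip\noindent\textbf{Prior work.}
For determinants with $k\le d$, \citet{IMOR20} obtained the factor $\tilde O(k)^k$ at size $\tilde O(k)$, and showed that coresets of polynomial size lose $k^{k-o(k)}$. \citet{MIOR19} showed that a local optimum of size $k$ gives $O(k)^{2k}$, and \citet{BMV23} used larger local optima to construct volumetric spanners of linear size. \citet{AV22} extended the local search coreset to strongly Rayleigh distributions.

The closest work is that of \citet{MV22}. They introduced the objective of Definition~\ref{def:objective} in this context and obtained the factor $\ell^{2\ell}$ at size $k\ell$ under any partition constraint. They also extended the lower bound of \citet{IMOR20} to $d\le k\le\operatorname{poly}(d)$.

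Both lower bounds use determinants, and both restrict the size of the coreset. Some restriction is needed, since in a fixed dimension $\eps$-kernels \citep{AHV04} bring the factor arbitrarily close to $1$. These results do not say whether larger coresets help for general strongly Rayleigh distributions.

\subsection{Our Results}

Table~\ref{tab:results} lists our bounds. In the lower bounds, the ground set grows with the permitted size $t$.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|l|}
\hline
objective & constraint & size & factor & reference\\ \hline
SR & partition & $k\ell$ & $\le\ell^{2\ell}$ & \citet{MV22}\\ \hline
SR & any given quotas & any $t$ & $\ge\ell!$ & Theorem~\ref{thm:lower}\\ \hline
SR & quotas $\ge q>\ell$ & $O_\eps(k\ell)$ & $\le\big(\frac{(1+\eps)q}{q-\ell}\big)^\ell\,\ell!$ & Theorem~\ref{thm:upper}\\ \hline
SR & partition & $O_\eps(k\ell)$ & $\le(1+\eps)^\ell\ell^\ell$ & Theorem~\ref{thm:upper}\\ \hline
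det, $k\le d$ & partition & $s\,2^{O_\eps(k)}$ & $\le(2+\eps)^k$ & Theorem~\ref{thm:detupper}\\ \hline
det, $d$ large & cardinality & any $t$ & $\ge 2^k/6$ & Theorem~\ref{thm:detlower}\\ \hline
\end{tabular}
\caption{Worst-case approximation factors. SR stands for strongly Rayleigh.}\label{tab:results}
\end{table}

\paragraph{Lower bound.}
Our main result is Theorem~\ref{thm:lower}. For all quotas, every size $t$ and every $\alpha<\ell!$, it gives a strongly Rayleigh distribution with no $\alpha$-composable coreset of size $t$. The coreset may be designed with full knowledge of the distribution and unlimited computation.

\paragraph{Algorithms.}
\begin{itemize}
\item Theorem~\ref{thm:upper} shows that $\ell!$ is the right constant. If all quotas are at least $\ell/\eps$, with $\eps\le1/2$, then size $O_\eps(k\ell)$ comes within $(1+O(\eps))^\ell$ of the lower bound. For fixed $\ell$, the optimal factor tends to exactly $\ell!$ when first the size and then the smallest quota tend to infinity.
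\item For arbitrary quotas, the same coreset has factor $(1+\eps)^\ell\ell^\ell$. So the optimal factor is $\Theta(\ell)^\ell$ at every size above a constant multiple of $k\ell$.
\item Determinants behave differently, even in unbounded dimension. For $k\le d$ and a cardinality constraint, the infimum of the factors achievable at a size independent of $n$ and $d$ lies between $2^k/6$ and $2^k$ (Theorems~\ref{thm:detupper} and~\ref{thm:detlower}).
\end{itemize}

\paragraph{Local algorithms.}
The peeling algorithm of \citet{MV22} evaluates $\nu$ only on subsets of its own data set. We call deterministic algorithms with this property \emph{local}, and judge them only on data sets that contain a set of positive weight. They cannot reach $\ell!$ for $\ell\ge2$: at size $t\ge\ell$ they lose at least $(\ell t/(t-\ell+1))^\ell\ge\ell^\ell$ (Theorem~\ref{thm:local}). For $k=\ell$ and a cardinality constraint this value is attained (Proposition~\ref{prop:local}). In that setting, the known factor $k^{2k}$ is thus exactly optimal among local algorithms of size $k$.

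\medskip
For small quotas, including the case $k=\ell$, we leave open the gap between $\ell!$ and $\ell^\ell$ for unrestricted coresets. Our upper bounds concern size and approximation, and we make no claims about running time.

\subsection{Overview of the Techniques}

\noindent\textbf{Averaging over a tree of rotations.}
As in \citet{IMOR20}, each data set hides one important vector among many that look alike. Our data sets lie in nested subspaces of dimensions $\ell,\ell-1,\dots,1$. Each consists of random unit vectors, and the next subspace is the orthogonal complement of a vector that the coreset discarded. In dimension $j$, any other vector has expected squared height $1/j$ over this complement. The losses multiply to $\ell!$.

For an actual determinant this fails at large sizes, because some retained vector is almost parallel to the discarded one. We instead define $\nu$ as the \emph{expected} squared determinant. Then every retained vector contributes exactly $1/j$, however many there are. Averages of stable polynomials are usually not stable. This one is, because each node of the tree performs a finite free convolution \citep{MSS22}.

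\medskip\noindent\textbf{Domination at all scales.}
Earlier strongly Rayleigh coresets rest on exchange inequalities. We use the order given by the hyperbolicity cone. Differentiating $g$ in a direction shared by all data sets yields polynomials $g_j$ of degrees $j=0,\dots,\ell$. We find a small set such that each discarded element is dominated by about $j$ times an average of retained elements, in the order of $g_j$. A minimax argument makes the same average work for all $j$. Each ratio $g_j/g_{j-1}$ is monotone in the order of $g_j$, so it loses a factor of about $j$, and the ratios telescope to $g$.

\medskip\noindent\textbf{Determinants.}
We divide the vectors into boundedly many clusters. In each one, we retain vectors that are close to a common center plus mutually orthogonal terms. Against a low-dimensional subspace, the squared heights of the center and of a typical such term add up. For a discarded vector, at worst the heights themselves add up. This costs a factor $2$ per exchange.

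\section{Preliminaries}

We write $\one_S$ for the indicator vector of $S$, and $\one_e$ for $\one_{\{e\}}$. Thus $\mu(S)=g(\one_S)$. The derivative in direction $a$ is $D_a$, and $\partial_e=D_{\one_e}$. The open upper half-plane is $\HH$. A polynomial is \emph{stable} if it has no zero with all coordinates in $\HH$.

\subsection{Composable Coresets}

A \emph{basis} is a set $S$ with $|S\cap P_i|=k_i$ for all $i$. Let $\OPT(V)$ be the maximum of $\mu$ over bases contained in $V$, or $0$ if there is none. A map $c$ with $c(V)\subseteq V$ and $|c(V)|\le t$ for all $V\subseteq[n]$ is an \emph{$\alpha$-composable coreset of size $t$} if
\[\alpha\cdot\OPT\Big(\bigcup_i c(V^{(i)})\Big)\ge\OPT\Big(\bigcup_iV^{(i)}\Big)\]
for every collection of data sets $V^{(i)}\subseteq[n]$. The data sets may overlap, and $c$ may depend on all of $\nu$.

A \emph{local algorithm} determines $c(V)$ from $V$, the constraint, and the values $\nu(W)$ for $W\subseteq V$. A data set is \emph{spanning} if one of these values is positive. We require the guarantee of a local algorithm only for collections of spanning data sets.

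\subsection{Strongly Rayleigh Distributions and Hyperbolicity Cones}

Throughout this subsection, $h$ is a stable, multi-affine, homogeneous polynomial of degree $j\ge1$ with nonnegative coefficients. Its \emph{hyperbolicity cone} $\Lambda(h)$ is the connected component of $\{x\in\R^n:h(x)\ne0\}$ that contains the positive orthant. It contains every $x\ge0$ with $h(x)>0$, and its closure contains every $x\ge0$. We write $x\preceq_h y$ if $y-x\in\overline{\Lambda(h)}$.

\begin{fact}\label{fact:hyp}
\begin{enumerate}
\item[(a)] \citep{Gar59} The cone $\Lambda(h)$ is convex, and $h^{1/j}$ is concave on its closure.
\item[(b)] \citep{Gar59,BGLS01} If $r\ge0$ and $h(r)>0$, then $D_rh$ is stable and positive on $\Lambda(h)$, and $h/D_rh$ is concave on $\Lambda(h)$.
\item[(c)] \citep{Bra07} For all $e,f$ we have $h\,\partial_e\partial_fh\le\partial_eh\,\partial_fh$ on $\R^n$.
\end{enumerate}
\end{fact}

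A concave function that is homogeneous of degree one is superadditive. Hence $h$ is nondecreasing in $\preceq_h$ on $\overline{\Lambda(h)}$, and so is $h/D_rh$ on $\Lambda(h)$. In particular,
\begin{equation}\label{eq:deriv}
a\preceq_h b\quad\Longrightarrow\quad D_ah(x)\le D_bh(x)\quad\text{for all }x\ge0.
\end{equation}

\begin{lemma}\label{lem:tau}
Suppose that $h(\one_T)>0$, and put $\tau_e=\partial_eh(\one_T)/h(\one_T)$ for $e\in[n]$. Then
\begin{enumerate}
\item[(a)] $\sum_{e\in T}\tau_e=j$;
\item[(b)] $h(\one_{T-e+f})\ge(1-\tau_e)(1+\tau_f)\,h(\one_T)$ for $e\in T$ and $f\notin T$;
\item[(c)] $\one_f\preceq_h\tau_f\one_T$ for every $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Euler's identity. Since $h$ is multi-affine, the left side of (b) is $h-\partial_eh+\partial_fh-\partial_e\partial_fh$ evaluated at $\one_T$, so (b) follows from Fact~\ref{fact:hyp}(c). For (c), note that
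\[h(\lambda\one_T-\one_f)=\lambda^{j-1}(\lambda-\tau_f)h(\one_T)>0\qquad\text{for }\lambda>\tau_f.\]
The point $\lambda\one_T-\one_f$ lies in the open cone $\Lambda(h)$ for large $\lambda$. By connectedness it does so for all $\lambda>\tau_f$.
\end{proof}

\subsection{Polarization and Finite Free Convolution}

The Grace--Walsh--Szeg\H{o} theorem states that if $F$ is a symmetric multi-affine complex polynomial and $b_1,\dots,b_j\in\HH$, then $F(b_1,\dots,b_j)=F(b,\dots,b)$ for some $b\in\HH$ \citep[see][]{BBL09}.

To \emph{polarize} a variable $y$ of degree at most $t$ into $t$ new variables, replace each $y^i$ by their $i$-th elementary symmetric polynomial divided by $\binom ti$. By the theorem, this preserves stability.

For monic polynomials $p,p'$ of degree $j$, define the monic polynomial
\[(p\boxplus p')(\lambda)=\frac1{j!}\sum_{i=0}^j p^{(i)}(\lambda)\,(p')^{(j-i)}(0).\]
Here $p'$ is a second polynomial, and only superscripts in parentheses denote derivatives. Write $\chi_A(\lambda)=\det(\lambda I-A)$.

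\begin{fact}[\citealp{MSS22}]\label{fact:mss}
If $A,B$ are real symmetric $j\times j$ matrices and $Q$ is a Haar random orthogonal matrix, then $\E\,\chi_{A+QBQ^\top}=\chi_A\boxplus\chi_B$.
\end{fact}

Both sides are polynomials in the entries of $A$ and $B$, so the identity also holds for complex symmetric matrices.

\begin{fact}[\citealp{Wal22}]\label{fact:walsh}
If all roots of $p$ and $p'$ lie in $\HH$, then so do all roots of $p\boxplus p'$.
\end{fact}

Indeed, $(p\boxplus p')(\lambda)$ is symmetric and multi-affine in the roots of $p'$, and it equals $p(\lambda-b)$ when they all equal $b$. So if it vanishes, then $\lambda$ is a root of $p$ plus some $b\in\HH$.

\section{A Single Layer: Domination at All Scales}\label{sec:layer}

In this section we assume that $\nu$ has full support, that is, $\nu(W)>0$ for all $W$. Fix a vector $r\ge0$ with $g(r)>0$, the same for all data sets. The indicator of any one $\ell$-set will do. Put
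\[g_j=D_r^{\ell-j}g\qquad(0\le j\le\ell).\]
Each $g_j$ is stable, and every multi-affine monomial of degree $j$ has a positive coefficient in it. In particular, $g_0$ is a positive constant. We abbreviate $\preceq_{g_j}$ to $\preceq_j$. By Fact~\ref{fact:hyp}(b),
\begin{equation}\label{eq:nested}
\Lambda(g_\ell)\subseteq\Lambda(g_{\ell-1})\subseteq\dots\subseteq\Lambda(g_1).
\end{equation}

Fix an integer $m\ge3$, and set
\[\gamma=\frac{m+1}{m-2},\qquad b=\lceil\ell/m\rceil-1,\qquad\beta_j=\gamma\min\{j+b,\ell\}.\]

\begin{definition}[Covering]
A set $U$ \emph{covers} an element $f$ if there is a probability vector $y$ supported on $U$ such that $\one_f\preceq_j\beta_jy$ for all $j\in[\ell]$.
\end{definition}

\begin{lemma}\label{lem:layer}
Every $V\subseteq[n]$ has a subset $U$ of size at most $m(m^2+m)^{m+1}\ell$ that covers every element of $V\setminus U$.
\end{lemma}
\begin{proof}
Let $\Omega=m^2+m$ and $t=m\Omega\ell$. If $|V|\le t$, take $U=V$. Otherwise let $j_a=\lceil a\ell/m\rceil$ for $a\in[m]$. For each vector $w$ of $m$ positive integers with sum $\Omega$, choose $T_w\in\binom Vt$ maximizing
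\[\sum_{a=1}^m\frac{w_a}{j_a}\ln g_{j_a}(\one_T).\]
Let $U=\bigcup_wT_w$. There are at most $\Omega^m$ vectors $w$, which gives the size bound. Fix $f\in V\setminus U$.

\emph{One weight vector.} Fix $w$, and let $\tau_{a,e}$ be the quantities of Lemma~\ref{lem:tau} for $g_{j_a}$ and $T_w$. By Lemma~\ref{lem:tau}(a), some $e\in T_w$ satisfies
\[\sum_a\frac{w_a}{j_a}\tau_{a,e}\le\frac\Omega t=\frac1{m\ell}.\]
Since $w_a/j_a\ge1/\ell$, each $\tau_{a,e}$ is at most $1/m$. Hence $-\ln(1-\tau_{a,e})\le\frac m{m-1}\tau_{a,e}$.

Put $\sigma_a=\ln(1+\tau_{a,f})$. Replacing $e$ by $f$ does not improve $T_w$, so Lemma~\ref{lem:tau}(b) gives
\[\sum_a\frac{w_a}{j_a}\sigma_a\le\frac m{m-1}\cdot\frac\Omega t=\frac1{(m-1)\ell}.\]
Thus $\sigma_a\le1/(m-1)$, and $\tau_{a,f}=\exp(\sigma_a)-1\le\sigma_a/(1-\sigma_a)\le\frac{m-1}{m-2}\sigma_a$. Writing $A(a,w)=t\,\tau_{a,f}/j_a>0$, we obtain
\begin{equation}\label{eq:game}
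\sum_aw_aA(a,w)\le\frac{m\,\Omega}{m-2}=m^2\gamma.
\end{equation}

\emph{All scales at once.} For every probability vector $p$ on $[m]$, some $w$ has $w_a\ge m^2p_a$ for all $a$: start from $\lfloor m^2p_a\rfloor+1$ and increase entries until the sum is $\Omega$. By \eqref{eq:game}, this $w$ satisfies $\sum_ap_aA(a,w)\le\gamma$. The minimax theorem therefore gives a distribution on the vectors $w$ with $\E_wA(a,w)\le\gamma$ for every $a$.

Let $y=\E_w\one_{T_w}/t$. Lemma~\ref{lem:tau}(c) says that $\one_f/A(a,w)\preceq_{j_a}j_a\one_{T_w}/t$. We average over $w$, using convexity of the cone and $\E_w[1/A(a,w)]\ge1/\gamma$. This yields
\[\one_f\preceq_{j_a}\gamma j_a\,y\qquad\text{for all }a.\]
Given $j\in[\ell]$, take the least $a$ with $j_a\ge j$. Then $(a-1)\ell/m\le j-1$, so $j_a\le\min\{j+b,\ell\}$. The claim for $j$ now follows from \eqref{eq:nested}.
\end{proof}

\section{Composable Coresets for Partition Matroids}

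To avoid repeated elements we use peeling, as do \citet{AHY08} and \citet{MV22}.

\begin{definition}[Layered coreset]\label{def:coreset}
Given $V$, treat each part $P_i$ as follows. Apply Lemma~\ref{lem:layer} to $V\cap P_i$, remove the resulting \emph{layer} $U$, and repeat on the remaining elements, for $k_i$ rounds in all. Let $c(V)$ be the union of all layers.
\end{definition}

An element of $(V\cap P_i)\setminus c(V)$ is covered by each of $k_i$ disjoint layers in $P_i$. This will give a good fractional solution. We round it by adapting the local search analysis of \citet{MSTX19} for $D$-optimal design.

\begin{lemma}\label{lem:round}
Suppose that $\nu$ has full support and all quotas are at least $q>\ell$. Let $x\in[0,1]^n$ be supported on $C$, with $\sum_{e\in P_i}x_e=k_i$ for all $i$. Then $g(x)\le(q/(q-\ell))^\ell\,\OPT(C)$.
\end{lemma}
\begin{proof}
The assumptions imply that $C$ contains a basis. Let $S$ be a best one, define $\tau$ from $g$ and $S$ as in Lemma~\ref{lem:tau}, and put $\kappa=q/(q-\ell)$. The minimum $\theta_i$ of $\tau$ on $S\cap P_i$ is at most $\ell/q$. For $f\in(C\cap P_i)\setminus S$, optimality and Lemma~\ref{lem:tau}(b) give $\tau_f\le\theta_i/(1-\theta_i)\le\kappa\theta_i$. The mass of $x$ on $P_i\setminus S$ is $\sum_{e\in S\cap P_i}(1-x_e)$. Therefore
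\[\sum_ex_e\tau_e\le\sum_i\sum_{e\in S\cap P_i}\big(x_e\tau_e+(1-x_e)\kappa\theta_i\big)\le\kappa\sum_{e\in S}\tau_e=\kappa\ell.\]
Since $g^{1/\ell}$ is concave and homogeneous of degree one,
\[g(x)^{1/\ell}\le\langle\nabla g^{1/\ell}(\one_S),x\rangle=\mu(S)^{1/\ell}\cdot\frac1\ell\sum_ex_e\tau_e\le\kappa\,\mu(S)^{1/\ell}.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. Every strongly Rayleigh objective under a partition constraint has a composable coreset of size at most $C_\eps k\ell$ whose factor is at most
\begin{enumerate}
\item[(a)] $(1+\eps)^\ell\,\ell^\ell$ for arbitrary quotas, and
\item[(b)] $(1+\eps)^\ell\,(q/(q-\ell))^\ell\,\ell!$ if all quotas are at least $q>\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every strongly Rayleigh $\nu$ is a limit of strongly Rayleigh functions with full support (\citealp{Nui68}; see \citealp[Section 3]{MV22}). There are only finitely many maps $c$ on a given ground set. So if the theorem holds along such a sequence, one map works along a subsequence, and its guarantee passes to the limit. We may thus assume full support.

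Choose $m=m(\eps)$ so that $\gamma(1+1/m)(m+1)^{1/m}\le1+\eps$, and use Definition~\ref{def:coreset}. The size bound follows from Lemma~\ref{lem:layer}. Let $C$ be the union of the coresets. Let $S$ be an optimal basis in the union of the data sets; if there is no basis, there is nothing to prove.

(a) We follow the weighted exchange scheme of \citet{MV22}. We maintain a basis $S'$ and a vector $x$ supported on $S'$, whose entries on $S'$ lie in $\{1,\beta_\ell\}$ and equal $1$ on $S'\setminus C$. Initially $x=\one_S$.

Suppose that $f\in(S'\cap P_i)\setminus C$. Since $S'$ has only $k_i-1$ other elements in $P_i$, some layer covering $f$ is disjoint from $S'$. Let $y$ be the corresponding probability vector, and put $x'=x-\one_f$. By multi-affinity and \eqref{eq:deriv},
\[\sum_ey_e\,g(x'+\beta_\ell\one_e)=g(x')+\beta_\ell D_yg(x')\ge g(x')+\partial_fg(x')=g(x).\]
So we can replace $f$ by an element of the layer, with weight $\beta_\ell$, without decreasing $g(x)$. Eventually $S'\subseteq C$, and then $\mu(S)\le g(x)\le(\gamma\ell)^\ell\mu(S')$.

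(b) Let $K=S\cap C$ and $n_i=|(S\setminus C)\cap P_i|$. For $f\in(S\setminus C)\cap P_i$, at least $n_i$ of the $k_i$ disjoint layers covering $f$ avoid $K$. Let $y_f$ be the average of the probability vectors of $n_i$ such layers. Its entries are at most $1/n_i$, it vanishes on $K$, and $\one_f\preceq_j\beta_jy_f$ for all $j$. Hence
\[x=\one_K+\sum_{f\in S\setminus C}y_f\]
satisfies the assumptions of Lemma~\ref{lem:round}. Since $\beta_j\ge1$, we also have $\one_S\preceq_j\beta_jx$ for all $j$.

The ratio $g_j/g_{j-1}=g_j/D_rg_j$ is homogeneous of degree one and nondecreasing in $\preceq_j$ on $\Lambda(g_j)$. This cone contains $\one_S$ and $x$. Consequently
\[\mu(S)=g_0\prod_{j=1}^\ell\frac{g_j(\one_S)}{g_{j-1}(\one_S)}\le g_0\prod_{j=1}^\ell\beta_j\frac{g_j(x)}{g_{j-1}(x)}\le\gamma^\ell\,\ell!\binom{\ell+b}{b}\,g(x).\]
The binomial theorem and $b<\ell/m$ give
\[\binom{\ell+b}b\le m^b(1+1/m)^{\ell+b}\le\big((1+1/m)(m+1)^{1/m}\big)^\ell.\]
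Thus $\mu(S)\le(1+\eps)^\ell\,\ell!\,g(x)$, and Lemma~\ref{lem:round} completes the proof.
\end{proof}

This construction is not local, because $g_j$ involves the shared vector $r$. Without $r$ we have the following bound, which Theorem~\ref{thm:local} shows to be exact.

\begin{proposition}\label{prop:local}
Let $k=\ell\le t$, with a cardinality constraint. The local algorithm that keeps a $t$-subset $T\subseteq V$ maximizing $g(\one_T)$, or all of $V$ if $|V|\le t$, has factor at most $(kt/(t-k+1))^k$ on spanning data sets.
\end{proposition}
\begin{proof}
Let $f\in V\setminus T$. Since $V$ is spanning, $g(\one_T)>0$. Double counting gives
\[(t+1-k)\,g(\one_{T+f})=\sum_{e\in T+f}g(\one_{T+f-e})\le(t+1)\,g(\one_T).\]
Hence $\tau_f\le\lambda:=k/(t-k+1)$. Let $R$ be a $(k-1)$-set not containing $f$. By Lemma~\ref{lem:tau}(c) and \eqref{eq:deriv} at $\one_R$,
\[\nu(R+f)\le\lambda\sum_{e\in T\setminus R}\nu(R+e).\]
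So each discarded element of a solution can be exchanged for a retained one at a loss of at most $\lambda t$. At most $k$ exchanges are needed.
\end{proof}

\section{Large Coresets for Determinants}

For a finite set $V\subseteq\R^d$ and a linear subspace $H$, put $\Delta_V(H)=\max_{v\in V}\dist(v,H)$. This is the directional height of \citet{MIOR19}. The next lemma grows subspaces greedily, in the spirit of \citet{HV02}. Its constant $\sqrt2$ is familiar from farthest-point queries in high dimension \citep{AS15}.

\begin{lemma}\label{lem:height}
For $\eps>0$, every finite nonempty $V\subseteq\R^d$ has a subset $U$ of size $2^{O_\eps(k)}$ such that $\Delta_V(H)^2\le(2+\eps)\Delta_U(H)^2$ for all $H$ of dimension at most $k-1$.
\end{lemma}
\begin{proof}
Fix a small $\delta=\delta(\eps)\in(0,1)$. We use the standard volume bound: a symmetric convex body $K$ of dimension $j$ can be divided into at most $(1+4/\eta)^j$ pieces, such that differences within a piece lie in $\eta K$.

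\emph{Initial clusters.} Let $H_0$ minimize $\Delta_V$ among subspaces of dimension at most $k-1$, and let $\rho=\Delta_V(H_0)$. Let $a_v$ be the projection of $v$ onto $H_0$, and let $K=\operatorname{conv}\{\pm a_v:v\in V\}$. Divide $V$ into at most $(1+4/\delta)^{k-1}$ clusters in each of which $a_v-a_{v'}\in\delta K$.

\emph{Refinement.} Let $R=\lceil k/\delta^2\rceil$. We process pairs $(C,L)$ of a cluster and a subspace, starting with $L=H_0$. Put $h=\Delta_C(L)\le\rho$ and $L_0=L$. For $i=1,\dots,R$, choose $u_i\in C$ farthest from $L_{i-1}$, allowing repetitions. Let $n_i$ be its component orthogonal to $L_{i-1}$, and let $L_i=L_{i-1}+\spn(u_i)$. The $n_i$ are mutually orthogonal, and $h=\|n_1\|\ge\dots\ge\|n_R\|$.
\begin{itemize}
\item If $\|n_R\|^2\ge h^2-\delta^2\rho^2$, add $u_1,\dots,u_R$ to $U$ and call $(C,L)$ \emph{final}.
\item Otherwise, consider the projections of $C$ onto $L_R\cap L^\perp$, which have norm at most $\rho$. Divide $C$ into at most $(1+4/\delta^3)^R$ clusters on which these projections have diameter at most $\delta^3\rho$. Process each of them with the subspace $L_R$.
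\end{itemize}
Each division lowers $h^2$ by more than $\delta^2\rho^2$, and none occurs if $\rho=0$. So there are at most $\delta^{-2}$ divisions along any branch, and $|U|\le2^{O_\delta(k)}$.

\emph{Approximation.} Fix $H$. Let $P$ be the projection onto $H^\perp$, and let $\Delta=\Delta_V(H)\ge\rho$. Let $v$ attain $\Delta$, let $(C,L)$ be its final pair, and let $o$ be the projection of $v$ onto $L$. Since $\|v-o\|\le h$, we have $\Delta\le\|Po\|+h$ and $\|Po\|\le\Delta+h$. Therefore
\[\|Po\|^2+h^2\ge\Delta^2/2,\qquad\|Po\|\le2\Delta.\]
Similarly, $\|Pa\|\le2\Delta$ for all $a\in K$. The projection of $u_i$ onto $L$ differs from $o$ by a vector of $\delta K$ plus at most $\delta^{-2}$ vectors of norm at most $\delta^3\rho$. Since $(C,L)$ is final, Pythagoras shows that the component of $u_i$ orthogonal to $L$ is within $\delta\rho$ of $n_i$. Hence
\[\|Pu_i\|\ge\|P(o+n_i)\|-4\delta\Delta.\]
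By orthogonality, $\|\frac1R\sum_in_i\|\le\delta h$ and $\frac1R\sum_i\|(I-P)n_i\|^2\le kh^2/R\le\delta^2h^2$. It follows that
\[\frac1R\sum_i\|P(o+n_i)\|^2\ge\|Po\|^2-4\delta\Delta^2+h^2-2\delta^2\Delta^2\ge\Big(\frac12-6\delta\Big)\Delta^2.\]
Thus $\Delta_U(H)\ge(\sqrt{1/2-6\delta}-4\delta)\Delta$, which suffices for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:detupper}
For $k\le d$ and $\eps>0$, determinant maximization under a partition constraint with $s$ parts has a $(2+\eps)^k$-composable coreset of size $s\,2^{O_\eps(k)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:height} to each nonempty $V\cap P_i$. Consider a basis $S$ of positive value with a discarded vector $v$, and let $H=\spn(S-v)$. The coreset contains a vector $u$ from the same part with $\dist(u,H)^2\ge\dist(v,H)^2/(2+\eps)>0$. Then $u\notin S-v$, and the exchange loses at most $2+\eps$. Repeat this at most $k$ times.
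\end{proof}

\section{Lower Bounds}

We begin with the main theorem. Fix the quotas, and fix a map $\pi:[k]\to[s]$ that takes the value $i$ exactly $k_i$ times. Let
\[\Gamma=\max\{n_1\cdots n_\ell:\ n_i\in\mathbb Z_{\ge0},\ n_1+\dots+n_\ell=k\}\ge1.\]

\begin{definition}[Hard distribution]\label{def:hard}
Let $N\ge2$ be an integer and let $M\ge1$. Consider the rooted tree of words over $[N]$ of length at most $\ell$. To each word $u$ of length $i\ge1$ attach an independent Haar random orthogonal matrix $\tilde Q_u$ of order $\ell-i+1$, and put $Q_u=I_{i-1}\oplus\tilde Q_u$. Writing $u|j$ for the prefix of $u$ of length $j$, define
\[v_u=Q_{u|1}Q_{u|2}\cdots Q_{u|i}\,\one_i\in\R^\ell.\]
The ground set consists of the pairs $(u,p)$ with $u$ nonempty and $p\in[k]$, called the \emph{copies} of $u$. The copy $(u,p)$ lies in the part $P_{\pi(p)}$. For an $\ell$-set $W$, let
\[\nu(W)=M^{\sum_{(u,p)\in W}|u|-\binom{\ell+1}2}\cdot\E\Big[\det\big(v_u:(u,p)\in W\big)^2\Big].\]
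\end{definition}

Since $Q_u$ fixes the first $|u|-1$ coordinate vectors, the vectors along a path from the root to a leaf form an orthonormal basis. Given the matrices of its proper prefixes, $v_u$ is a uniform unit vector in the orthogonal complement of their vectors.

\begin{lemma}\label{lem:stable}
The function $\nu$ of Definition~\ref{def:hard} is strongly Rayleigh.
\end{lemma}
\begin{proof}
Let all $x_{u,p}$ lie in $\HH$, and put $z_u=M^{|u|}\sum_px_{u,p}\in\HH$. By the Cauchy--Binet formula,
\[g(x)=M^{-\binom{\ell+1}2}\ \E\det\Big(\sum_uz_uv_uv_u^\top\Big).\]
Define random complex symmetric matrices $X_u$ of order $\ell-|u|$. For a leaf, $X_u$ is the empty matrix, with $\chi_{X_u}=1$. Otherwise
\[X_u=\sum_{a=1}^N\tilde Q_{ua}\,(z_{ua}\oplus X_{ua})\,\tilde Q_{ua}^\top.\]
Unfolding the recursion gives $X_\emptyset=\sum_uz_uv_uv_u^\top$.

We show by induction from the leaves that all roots of $\E\chi_{X_u}$ lie in $\HH$. The matrix $B_a=z_{ua}\oplus X_{ua}$ satisfies $\E\chi_{B_a}(\lambda)=(\lambda-z_{ua})\,\E\chi_{X_{ua}}(\lambda)$, whose roots lie in $\HH$ by induction. The $2N$ matrices $B_a$ and $\tilde Q_{ua}$ are mutually independent. Adding one summand at a time, Fact~\ref{fact:mss} and the bilinearity of $\boxplus$ give
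\[\E\chi_{X_u}=(\cdots(\E\chi_{B_1}\boxplus\E\chi_{B_2})\boxplus\cdots)\boxplus\E\chi_{B_N}.\]
By Fact~\ref{fact:walsh}, the roots of this polynomial lie in $\HH$. In particular, $\E\det X_\emptyset=(-1)^\ell\,\E\chi_{X_\emptyset}(0)\ne0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\ell,t\ge1$, let $k_1,\dots,k_s$ be any quotas with sum $k\ge\ell$, and let $\alpha<\ell!$. There is a strongly Rayleigh objective on at most $2k(t+1)^\ell$ elements, together with a partition with these quotas, that has no $\alpha$-composable coreset of size $t$. Every map of size $t$ fails on some collection of $\ell$ disjoint data sets.
\end{theorem}
\begin{proof}
Use Definition~\ref{def:hard} with $N=t+1$, and let $c$ be any map of size $t$. We choose a path $u_0=\emptyset,u_1,\dots,u_\ell$ in the tree. Given $u_{i-1}$, let $V^{(i)}$ consist of all copies of all its children. There are $t+1$ children, so one of them has no copy in $c(V^{(i)})$. Call it $u_i$.

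Put $o_i=v_{u_i}$. Then $o_1,\dots,o_\ell$ is an orthonormal basis, and the vectors of $V^{(i)}$ lie in $F_i=\spn(o_i,\dots,o_\ell)$. Call an $\ell$-set $W\subseteq\bigcup_iV^{(i)}$ a \emph{transversal} if it has one element in each $V^{(i)}$. We evaluate $\nu(W)$ in three cases.
\begin{itemize}
\item \emph{$W$ is not a transversal.} If $\nu(W)>0$, then for every $i$ at most $\dim F_i=\ell-i+1$ elements of $W$ have depth at least $i$. Summing over $i$ shows that the total depth is at most $\binom{\ell+1}2$, with equality only for transversals. All vectors have unit length, so $\nu(W)\le1/M$.
\item \emph{$W$ is a transversal of copies of $u_1,\dots,u_\ell$.} Then $\nu(W)=1$.
\item \emph{$W$ is a transversal inside the coresets.} Its words $w_1,\dots,w_\ell$ are siblings of $u_1,\dots,u_\ell$, with $w_i\ne u_i$. Condition on the matrices of the path. The vectors $v_{w_i}$ are then independent, and $v_{w_i}$ is uniform on the unit sphere of $F_i$. Their matrix in the basis $(o_i)$ is triangular, so
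\[\nu(W)=\prod_{i=1}^\ell\E\langle v_{w_i},o_i\rangle^2=\prod_{i=1}^\ell\frac1{\ell-i+1}=\frac1{\ell!}.\]
\end{itemize}
A set of size $k$ contains at most $\Gamma$ transversals. Therefore
\[\OPT\Big(\bigcup_ic(V^{(i)})\Big)\le\frac\Gamma{\ell!}+\frac1M\binom k\ell.\]
On the other hand, split $[k]$ into sets $I_1,\dots,I_\ell$ with $\prod_i|I_i|=\Gamma$. The set $\{(u_i,p):i\in[\ell],\ p\in I_i\}$ uses each index $p$ once. It is therefore a basis, and its value is at least $\Gamma$. The ratio of the two bounds exceeds $\alpha$ once $M$ is large, and the required $M$ does not depend on $c$.
\end{proof}

\begin{remark}
Randomized coresets do not avoid the bound, even with shared random bits. Take $N=100\ell t$ and choose the path uniformly at random. At each level, the coreset contains a copy of $u_i$ with probability at most $t/N$. So the proof applies with probability at least $0.99$.
\end{remark}

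Next we show that local algorithms lose more. Here the distribution may depend on the algorithm's output, provided that its restrictions to the data sets do not.

\begin{theorem}\label{thm:local}
For any quotas with sum $k\ge\ell$ and any $t\ge\ell$, every local algorithm of size $t$ has worst-case factor at least $(\ell t/(t-\ell+1))^\ell$ on strongly Rayleigh objectives with spanning data sets.
\end{theorem}
\begin{proof}
The ground set is $[\ell]\times[t+1]\times[k]$. The element $(i,a,p)$ lies in the part $P_{\pi(p)}$ and in the data set $V^{(i)}$. Put $z_{i,a}=\sum_px_{i,a,p}$ and $\lambda=\ell/(t-\ell+1)$. For $\eta>0$, let $A_i$ be the diagonal matrix of order $\ell$ with $1$ in position $i$ and $\eta$ in the other diagonal positions. Given $a_1,\dots,a_\ell\in[t+1]$, obtain $g$ from
\[\det\Big(\sum_{i=1}^\ell\big(y_iA_i+\lambda z_{i,a_i}\one_i\one_i^\top\big)\Big)\]
by polarizing each $y_i$ into the $t$ variables $z_{i,a}$ with $a\ne a_i$. The determinant is a product of $\ell$ nonzero linear forms with nonnegative coefficients, and each $z_{i,a_i}$ occurs in only one of them. So $g$ is stable and multi-affine.

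Setting the variables outside $V^{(i)}$ to zero leaves the polarization of $\eta^{\ell-1}(y_i^\ell+\lambda z_{i,a_i}y_i^{\ell-1})$. Since $\lambda/\binom t{\ell-1}=1/\binom t\ell$, this is $\eta^{\ell-1}/\binom t\ell$ times the $\ell$-th elementary symmetric polynomial in $z_{i,1},\dots,z_{i,t+1}$. It is nonzero and does not depend on $a_1,\dots,a_\ell$. We may therefore run the algorithm first, and then choose $a_i$ so that $c(V^{(i)})$ contains no element $(i,a_i,p)$.

As $\eta\to0$, the coefficients of $g$ differ by $o(1)$ from those of
\[\prod_{i=1}^\ell\Big(\lambda z_{i,a_i}+\frac1t\sum_{a\ne a_i}z_{i,a}\Big),\]
uniformly over the finitely many choices of the $a_i$. Counting transversals as in Theorem~\ref{thm:lower}, the optimum is at least $\Gamma\lambda^\ell-o(1)$, while the optimum in the coresets is at most $\Gamma t^{-\ell}+o(1)$.
\end{proof}

Finally, we show that the base $2$ in Theorem~\ref{thm:detupper} cannot be lowered.

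\begin{theorem}\label{thm:detlower}
For $k\ge2$ and $t\ge1$ there is a finite set of vectors in dimension $3t+k+1$ on which determinant maximization with cardinality $k$ has no $(2^k/6)$-composable coreset of size $t$.
\end{theorem}
\begin{proof}
Let $N=3t+k$. To each grid point $p\in[N+2]^N$ associate the vector $(M,p)$, where $M$ is large. For $k$ points with Gram matrix $G$, the objective is
\begin{equation}\label{eq:affine}
\det(G+M^2J)=\det G+M^2\Phi,
\end{equation}
where $J$ is the all-ones matrix and $\Phi$ is the Gram determinant of $p_2-p_1,\dots,p_k-p_1$. Note that $\Phi$ is invariant under translation.

For $p\in[N+1]^N$, let $V(p)=\{p+\one_a:a\in[N]\}$. Fix a map $c$ of size $t$. Call a pair $(o,a)\in[N]^N\times[N]$ \emph{kept} if $o+2\cdot\one_a\in c(V(o+\one_a))$. Each center $o+\one_a$ accounts for at most $t$ kept pairs, so there are at most $t(N+1)^N<3tN^N$ of them. Hence for some $o$ there are distinct $a_1,\dots,a_k$ such that no pair $(o,a_i)$ is kept. Use the data sets $V(o+\one_{a_i})$.

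The points $o+2\cdot\one_{a_i}$ have $\Phi=k\,4^{k-1}$. Every point in the coresets is at distance $\sqrt2$ from $o$. To bound $\Phi$ for $k$ such points, translate $o$ to the origin and apply Hadamard's inequality to \eqref{eq:affine}, with $2/(k-1)$ in place of $M^2$. This gives
\[\Phi\le\frac{k-1}2\Big(2+\frac2{k-1}\Big)^k=k\,2^{k-1}\Big(1+\frac1{k-1}\Big)^{k-1}<\mathrm{e}\,k\,2^{k-1}.\]
The term $\det G$ is bounded on the finite grid, and $2^{k-1}/\mathrm{e}>2^k/6$. So for large $M$, the ratio of the two optima exceeds $2^k/6$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2004)]{AHV04}
P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan. Approximating extent measures of points. \emph{J. ACM}, 51(4), 2004.

\bibitem[Agarwal et~al.(2008)]{AHY08}
P.~K. Agarwal, S.~Har-Peled, and H.~Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.}, 39, 2008.

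\bibitem[Agarwal and Sharathkumar(2015)]{AS15}
P.~K. Agarwal and R.~Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{Algorithmica}, 72, 2015.

\bibitem[Anari and Vuong(2022)]{AV22}
N.~Anari and T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. In \emph{COLT}, 2022.

\bibitem[Bansal and Xu(2026)]{BX26}
N.~Bansal and Y.~Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.

\bibitem[Bauschke et~al.(2001)]{BGLS01}
H.~H. Bauschke, O.~G\"uler, A.~S. Lewis, and H.~S. Sendov. Hyperbolic polynomials and convex analysis. \emph{Canad. J. Math.}, 53(3), 2001.

\bibitem[Bhaskara et~al.(2023)]{BMV23}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. In \emph{NeurIPS}, 2023.

\bibitem[Borcea et~al.(2009)]{BBL09}
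J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22(2), 2009.

\bibitem[Br\"and\'en(2007)]{Bra07}
P.~Br\"and\'en. Polynomials with the half-plane property and matroid theory. \emph{Adv. Math.}, 216(1), 2007.

\bibitem[G{\aa}rding(1959)]{Gar59}
L.~G{\aa}rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.}, 8, 1959.

\bibitem[Har-Peled and Varadarajan(2002)]{HV02}
S.~Har-Peled and K.~R. Varadarajan. Projective clustering in high dimensions using core-sets. In \emph{SoCG}, 2002.

\bibitem[Indyk et~al.(2014)]{IMMM14}
P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~S. Mirrokni. Composable core-sets for diversity and coverage maximization. In \emph{PODS}, 2014.

\bibitem[Indyk et~al.(2020)]{IMOR20}
P.~Indyk, S.~Mahabadi, S.~Oveis Gharan, and A.~Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. In \emph{SODA}, 2020.

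\bibitem[Madan et~al.(2019)]{MSTX19}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. Combinatorial algorithms for optimal design. In \emph{COLT}, 2019.

\bibitem[Mahabadi et~al.(2019)]{MIOR19}
S.~Mahabadi, P.~Indyk, S.~Oveis Gharan, and A.~Rezaei. Composable core-sets for determinant maximization: A simple near-optimal algorithm. In \emph{ICML}, 2019.

\bibitem[Mahabadi and Vuong(2022)]{MV22}
S.~Mahabadi and T.-D. Vuong. Composable coresets for constrained determinant maximization and beyond. arXiv:2211.00289, 2022.

\bibitem[Marcus et~al.(2022)]{MSS22}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields}, 182, 2022.

\bibitem[Nikolov and Singh(2016)]{NS16}
A.~Nikolov and M.~Singh. Maximizing determinants under partition constraints. In \emph{STOC}, 2016.

\bibitem[Nuij(1968)]{Nui68}
W.~Nuij. A note on hyperbolic polynomials. \emph{Math. Scand.}, 23, 1968.

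\bibitem[Sun and Vondr\'ak(2026)]{SV26}
Y.~Sun and J.~Vondr\'ak. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.

\bibitem[Walsh(1922)]{Wal22}
J.~L. Walsh. On the location of the roots of certain types of polynomials. \emph{Trans. Amer. Math. Soc.}, 24(3), 1922.

\end{thebibliography}
\end{document}
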